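# Sharp Convergence Rates from Local Polyak Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the optimal value $f^*$ is known, the Polyak estimate $\hat\mu_k=\|\nabla f(x_k)\|^2/(2(f(x_k)-f^*))$ serves as a local substitute for the strong convexity parameter. A gradient step contracts the primal gap by $1-\hat\mu_k/L$, so one might expect $1-\sqrt{\hat\mu_k/L}$ from an accelerated step. We show that, over all deterministic first-order methods for smooth convex functions, the critical exponent is $2/3$ rather than $1/2$. Under a mild regularity condition, an amortized contraction $\exp(-c\,\phi(\hat\mu_k/L))$ per query can be guaranteed if and only if $\int_0^1(\phi(r)/r)^3dr<\infty$. A single momentum method without restarts attains all these rates. A local exponent $\alpha\le1$ is compatible with worst-case complexity $(L/\mu)^\theta\log(1/\epsilon)$ if and only if $\alpha>2/3$ and $1/\alpha+1/\theta\le3$. For the running minimum of the estimates, the cube in the integral test becomes a square.

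## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and $L$-smooth, with known optimal value $f^*$. If $f$ is $\mu$-strongly convex, gradient descent converges at rate $1-\mu/L$ and the accelerated gradient method at rate $1-\sqrt{\mu/L}$ [Nesterov, 2018]. The first bound has a local form which needs no strong convexity, namely
$$f(x_{n+1})-f^*\le (f(x_1)-f^*)\prod_{k=1}^n\Big(1-\frac{\hat\mu(x_k)}{L}\Big),\qquad \hat\mu(x)=\frac{\|\nabla f(x)\|^2}{2(f(x)-f^*)}.\tag{1}$$
Thus gradient descent benefits from every large estimate it meets.

Barré and d'Aspremont [2019] feed the running minimum $\mu_k$ of these estimates to an accelerated method, and argue that their local nature speeds up convergence. The bound in their Proposition 2.4 has leading factor $A_n^{-1}=\prod_{k\le n}(1-\sqrt{\mu_k/L})$, but also error terms, which are controlled by assuming that $\mu_k$ is close to $\mu$. Barré, Taylor and d'Aspremont [2020, Proposition 6] prove an unconditional bound for Polyak momentum, with factors $(1+\hat\mu_k/L)^{-1}$ or $(1+\mu_k/L)^{-1}$. This is the best guarantee of this form that we know, and it has the same exponent as (1).

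Other adaptive bounds are expressed through $\mu$ itself. Barré et al. [2020] obtain the rate $1-(\mu/L)^{3/4}$. Knowing $f^*$, the square root rate is reached with restarts [Roulet and d'Aspremont, 2017] and without them [Benedetti et al., 2026]. See also [Cavalcanti et al., 2025] for an estimator that does not use $f^*$. Since $\hat\mu$ is a normalized squared gradient, our subject is also related to gradient norm minimization. There, acceleration is possible at a prescribed horizon [Kim and Fessler, 2021; Diakonikolas and Wang, 2022], but nonadaptive linear-span methods cannot accelerate the last iterate at every horizon [Vernimmen and Glineur, 2026].

We ask whether (1) has an accelerated counterpart: *how much progress can any method guarantee in terms of the Polyak estimates it observes?* Our results are as follows.

- The exponent $1$ in (1) can be lowered to any $\alpha>2/3$ by a single-loop method with no parameter to tune. No method reaches $2/3$. Theorem 3.3 gives the exact threshold as an integral test.
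- Local and worst-case speed are in conflict, and Theorem 3.6 gives the exact trade-off. In particular, no method with the optimal worst-case rate has a better local exponent than gradient descent.
- For the running minimum, the critical exponent is $1/2$ and is not attained (Theorem 4.1).

The lower bounds concern deterministic methods in high dimension. We do not treat composite objectives, and we do not optimize constants.

### Notation

Throughout, $f$ is convex, $L$-smooth and has a minimizer $x^*$. A *method* is a deterministic rule which, given $d$, $L$, $f^*$ and $x_1$, chooses $x_{k+1}$ from the values and gradients at $x_1,\dots,x_k$. Every evaluation point counts as a query. The method stops at an optimal query, and all statements concern the queries before it. We write
$$\Delta_n=\min_{k\le n}f(x_k)-f^*,\qquad \Lambda_n=1+\log\frac{\Delta_1}{\Delta_n},\qquad \hat\mu_k=\hat\mu(x_k),\qquad r_k=\frac{\hat\mu_k}{L}\in(0,1].$$
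If $f$ is $\mu$-strongly convex, we set $\kappa=L/\mu$, and then $r_k\ge1/\kappa$.

The letter $\phi$ denotes a positive nondecreasing function on $(0,1]$. A method has **local rate** $\phi$ if there are $C,c>0$ such that, for all $d,L,f,x_1$ and $n$,
$$\Delta_n\le C\Delta_1\exp\Big(-c\sum_{k=1}^n\phi(r_k)\Big).\tag{2}$$
Equivalently, $\sum_{k\le n}\phi(r_k)=O(\Lambda_n)$ uniformly. A method has **global exponent** $\theta$ if $\Delta_n\le C\Delta_1\exp(-cn\kappa^{-\theta})$ on all strongly convex $f$, again with uniform constants.

When analyzing a specific method, we normalize $L=1$ and $f^*=0$, and put
$$g_k=\nabla f(x_k),\quad y_k=x_k-g_k,\quad F_k=f(x_k)-\tfrac12\|g_k\|^2,\quad \ell_k(y)=F_k+\langle g_k,y-y_k\rangle .$$

## 2 Acceleration in Terms of Polyak Estimates

### 2.1 Accelerated Gradient with Arbitrary Momentum

We first study the iteration
$$y_0=x_1,\qquad x_{k+1}=y_k+\beta_k(y_k-y_{k-1}),\qquad \beta_k\in[0,1].\tag{3}$$
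Let $v_k=y_k-y_{k-1}$, $v_0=0$ and $\beta_0=0$, so that $v_k=\beta_{k-1}v_{k-1}-g_k$. Define $t_1=1$ and $t_{k+1}=1+\beta_kt_k$. The first lemma is a version of the usual energy inequality (compare [Barré et al., 2020, Lemma 5]).

**Lemma 2.1.** *Let $E_0=2f(x_1)$ and $E_k=F_k+\frac12\beta_k^2\|v_k\|^2$. For $k\ge1$,*
$$F_k+\tfrac12\|v_k\|^2\le E_{k-1},\qquad\text{hence}\qquad (1-\beta_k^2)\|v_k\|^2\le2(E_{k-1}-E_k).$$

**Proof.** See Appendix B.1. ∎

Next, form the affine estimate sequence $m_0=0$, $m_k=\beta_{k-1}m_{k-1}+\ell_k$. Such sequences are usually evaluated at $x^*$. We evaluate this one at the current iterate and set
$$Z_k=t_kF_k-m_k(y_k).$$
Using a later iterate as reference point is the idea behind the analysis of OGM-G [Kim and Fessler, 2021; Diakonikolas and Wang, 2022]. Here every iterate plays that role in turn.

**Lemma 2.2.** *We have $Z_k\ge0$, $\nabla m_k=-v_k$ and $m_k(x^*)\le0$. For any positive weights $\omega_1,\dots,\omega_{n+1}$,*
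$$\sum_{k=1}^n\Big[\omega_kt_k\|g_k\|^2+2(\omega_k-\omega_{k+1}\beta_k)Z_k\Big]\le\sum_{k=1}^n\Big[\omega_{k+1}t_{k+1}\beta_k^2-\omega_k(t_k-2)\Big]\|v_k\|^2 .$$

**Proof.** See Appendix B.1. ∎

### 2.2 Accelerated Gradient with a Local Rate

Algorithm 1 lets $1-\beta_k$ decay like $k^{-1/2}$ while the gap stagnates, a regime studied for function values by Attouch and Cabot [2018]. When the best gap decreases, the momentum is reduced in proportion.

> **Algorithm 1**
>
> **Input:** $x_1$, $L$, $f^*$. Set $y_0=x_1$, $t_1=1$, $\Delta_0=f(x_1)-f^*$.
>
> **For** $k\ge1$:
> - $y_k=x_k-\frac1L\nabla f(x_k)$ and $\Delta_k=\min\{\Delta_{k-1},\,f(x_k)-f^*\}$
> - $\beta_k=\dfrac{\Delta_k}{\Delta_{k-1}}\Big(1-\dfrac1{t_k}+\dfrac1{5t_k^2}\Big)$ and $t_{k+1}=1+\beta_kt_k$
> - $x_{k+1}=y_k+\beta_k(y_k-y_{k-1})$
>
> **Output:** $y_k$.

**Lemma 2.3.** *Algorithm 1 satisfies $f(y_n)\le2\Delta_n$ and $\sum_{k\le n}t_k\|g_k\|^2/\Delta_{k-1}\le8\Lambda_n$.*

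**Proof.** See Appendix B.2. ∎

**Proposition 2.4.** *If $\int_0^1(\phi(r)/r)^3dr<\infty$, then Algorithm 1 has local rate $\phi$. For some $c>0$ depending only on $\phi$, its last iterate satisfies*
$$f(y_n)-f^*\le6\,(f(x_1)-f^*)\exp\Big(-c\sum_{k=1}^n\phi(\hat\mu_k/L)\Big).$$

**Proof.** Split $\{1,\dots,n\}$ into intervals on which $\lfloor\log_2(\Delta_1/\Delta_k)\rfloor$ is constant. There are at most $2\Lambda_n$ of them. Let $\{k_0,\dots,k_0+m\}$ be one, and let $k=k_0+i$ with $1\le i\le m$.

For every $l$, the update gives $t_{l+1}\ge\frac{\Delta_l}{\Delta_{l-1}}(t_l+\frac1{5t_l})$, so
$$t_{l+1}^2/\Delta_l^2\ge(t_l^2+2/5)/\Delta_{l-1}^2 .$$
Iterating from $l=k_0+1$ yields $t_k^2\ge\frac25\,i\,\Delta_{k-1}^2/\Delta_{k_0}^2\ge i/10$. Also $r_k\le\|g_k\|^2/(2\Delta_k)\le\|g_k\|^2/\Delta_{k-1}$. Lemma A.2(i) with $\gamma=1/2$ therefore gives
$$\sum_{k=k_0}^{k_0+m}\phi(r_k)\le\phi(1)+K+4\sum_{k=k_0+1}^{k_0+m}\frac{t_k\|g_k\|^2}{\Delta_{k-1}} .$$
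Summing over intervals and using Lemma 2.3, we get $\sum_{k\le n}\phi(r_k)\le(2\phi(1)+2K+32)\Lambda_n$. This is (2) with $C=e$. The last claim follows from $f(y_n)\le2\Delta_n$. ∎

The proposition covers $\phi(r)=r^\alpha$ for all $\alpha>2/3$, and $\phi(r)=r^{2/3}/\log^{b}(e/r)$ for all $b>1/3$.

## 3 Limits on Local Rates

### 3.1 The Critical Exponent

We use a smoothed maximum of affine functions, as in [Guzmán and Nemirovski, 2015; Drori, 2017]. We place the affine pieces so close together that one query can discover many of them. However, a query that discovers $\nu$ pieces has a Polyak estimate growing like $\nu^3$.

Let $J$ be a finite nonempty set of positive integers, and let $N_j\ge3$, $j\in J$, be integers with
$$\sum_{j\in J}4^{-j}N_j^{3/2}\le1.\tag{4}$$
Put $N=\sum_jN_j$ and split $\{1,\dots,N\}$ into consecutive blocks $B_j$ of size $N_j$, in increasing order of $j$. Define $b_{N+1}=0$ and
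$$G_i=2^{-j}\sqrt{N_j},\qquad b_i=b_{i+1}+2^{-j}G_i\qquad(i\in B_j).$$
By (4), $G_i$ and $b_i$ lie in $(0,1]$ for $i\le N$. Let $\sigma=\sum_iG_i^{-2}=\sum_{j\in J}4^j$, $\mu=1/(9\sigma)$ and $R=\mu^{-1/2}$. Set
$$h(\xi)=\max_{\pi\ge0,\ \sum\pi_i=1}\ \sum_{i=1}^N\Big[\pi_i(G_i\xi_i+b_i)-\tfrac12G_i^2\pi_i^2\Big],\qquad q(x)=\tfrac\mu2\|x\|^2+\tfrac12(\|x\|-R)_+^2 .$$
For $U\in\mathbb R^{d\times N}$ with orthonormal columns, let $f_U(x)=h(U^Tx)+q(x)$, and take $L=3$. The second term of $q$ prevents a method from making its estimates small by querying very distant points.

**Lemma 3.1.** *Write $\xi=U^Tx$.*

*(i) The function $f_U$ is $\mu$-strongly convex and $(2+\mu)$-smooth. Its optimal value does not depend on $d$ or $U$ and lies in $[-5,-3/2]$. Moreover $f_U(0)\le1$, and $f_U(x)\ge-1/2$ whenever $\xi_N=0$.*

*(ii) Suppose that $\xi_i=0$ for $i>i_0$, and that the last nonzero entry of $\nabla h(\xi)$ has index $l>i_0$. Let $\nu_j=|B_j\cap(i_0,l]|$. Then at most two of the $\nu_j$ are nonzero, and for every $j$,*
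$$\nu_j\le2N_j^{1/4},\qquad \hat\mu(x)/L\ge4^{-j}(\nu_j/9)^3 .$$

**Proof.** See Appendix B.3. ∎

**Proposition 3.2.** *For every method and every $n$, there are $U$, $n'\le n$ and integers $\nu_{k,j}\ge0$ such that the run on $f_U$ from $x_1=0$ has the following properties.*

*(a) $\Delta_{n'}\ge\Delta_1/6$.*

*(b) For each $k\le n'$, at most two $\nu_{k,j}$ are nonzero, $\nu_{k,j}\le2N_j^{1/4}$, and $r_k\ge4^{-j}(\nu_{k,j}/9)^3$.*

*(c) Either $n'=n$, or $\sum_{k\le n'}\nu_{k,j}=N_j$ for all $j$.*

*This holds even if the method is given $\mu$.*

**Proof.** We use the classical resisting oracle [Nemirovski and Yudin, 1983] in dimension $d=N+n$. Suppose that columns $U_1,\dots,U_{i_{k-1}}$ are fixed before query $k$, with $i_0=0$. Let $\xi^k$ have entries $\langle U_i,x_k\rangle$ for $i\le i_{k-1}$ and zero otherwise. Let $i_k$ be the larger of $i_{k-1}$ and the last index in the support of $\nabla h(\xi^k)$. Choose the columns with indices in $(i_{k-1},i_k]$ orthogonal to $x_1,\dots,x_k$, keeping all columns orthonormal. Return the value $h(\xi^k)+q(x_k)$ and the gradient $\sum_{i\le i_k}\partial_ih(\xi^k)U_i+\nabla q(x_k)$.

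Stop at the first $n'$ with $n'=n$ or $i_{n'}=N$, and choose any remaining columns orthogonal to all queries. Then $U^Tx_k=\xi^k$ and $\xi^k_N=0$ for $k\le n'$, so the answers are those of $f_U$. Set $\nu_{k,j}=|B_j\cap(i_{k-1},i_k]|$ and apply Lemma 3.1. ∎

We can now state the first main result.

**Theorem 3.3.** *Assume that $\phi(r)/r^{1/3}$ is nondecreasing. A method with local rate $\phi$ exists if and only if*
$$\int_0^1\Big(\frac{\phi(r)}r\Big)^3dr<\infty .$$
*The condition remains necessary if (2) is required only for strongly convex functions and the method is given $\mu$.*

**Proof.** Sufficiency is Proposition 2.4. Conversely, assume (2) and let $K=\log(6C)/c$. Fix a family satisfying (4), and apply Proposition 3.2 with $n>K/\phi(\mu/3)$. By (a) and (2), $\sum_{k\le n'}\phi(r_k)\le K$. Since $r_k\ge\mu/3$, this forces $n'<n$.

By (b) and the assumption on $\phi$, we have $\phi(r_k)\ge\nu_{k,j}\,\phi(4^{-j}/729)$. Each query contributes to at most two blocks, so (c) gives
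$$\sum_{j\in J}N_j\,\phi(4^{-j}/729)\le2K .$$
This holds for every family satisfying (4), and Lemma A.2(ii) concludes. ∎

The papers of Barré et al. evaluate the estimate after a gradient step, at $y=x-\nabla f(x)/L$. This affects only constants in the bounds on the estimates. Indeed $\|\nabla f(y)\|\le\|\nabla f(x)\|$, and convexity gives $f(y)-f^*\ge(1-2\hat\mu(x)/L)(f(x)-f^*)$. Together with $\hat\mu(y)\le L$, these imply $\hat\mu(y)\le3\hat\mu(x)$ for every $f$. On $f_U$ we also have $\|\nabla f_U(y)\|\ge\frac{1-\mu}3\|\nabla f_U(x)\|$, hence $\hat\mu(y)\ge\hat\mu(x)/10$.

### 3.2 Local Rates versus Global Rates

With a single block, the construction shows that a fast method must produce inaccurate estimates.

**Proposition 3.4.** *Let $\kappa=27\cdot64^l$ with $l\ge1$ an integer. Suppose that a method achieves $\Delta_n<\Delta_1/6$ on all functions with $L/\mu=\kappa$. Then on one such function there is $n'<n$ with $\Delta_{n'}\ge\Delta_1/6$ and*
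$$\sum_{k\le n'}r_k^{1/3}\ge\kappa^{1/3}/27 .$$
*Moreover, at least $\sqrt\kappa/21$ of these queries satisfy $r_k\ge\kappa/(54n)^3$.*

**Proof.** Take $J=\{3l\}$ and $N=16^l$, so that $4^{3l}=N^{3/2}=\kappa/27$. In Proposition 3.2, property (a) excludes $n'=n$. Hence $\sum_k\nu_k=N$ and $r_k^{1/3}\ge\nu_k/(9\sqrt N)$, which gives the first bound. The queries with $\nu_k\ge N/(2n)$ contribute at least $N/2$ to $\sum_k\nu_k$. Since $\nu_k\le2N^{1/4}$, there are at least $N^{3/4}/4\ge\sqrt\kappa/21$ of them. Each has $r_k\ge N^{3/2}/(18n)^3=\kappa/(54n)^3$. ∎

For an optimal method, $n=O(\sqrt\kappa)$. On some function, a constant fraction of its first $n$ estimates are then at least of order $\sqrt{\mu L}$, even if it knows $\mu$.

The next method matches Proposition 3.4 for every exponent. It increases its momentum beyond that of Algorithm 1 only when the observed progress is large enough. We state it for $L=1$ and $f^*=0$.

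> **Algorithm 2** (one stage)
>
> **Input:** $x_1$, $\gamma\in[0,1/2)$. Set $\Delta=f(x_1)$, $y_0=x_1$, $t_1=1$, and $u_k=1+(k-1)/10$.
>
> **For** $k\ge1$:
> - If $f(x_k)\le\Delta/2$, make $x_k$ the first query of a new stage.
> - Set $w_k=u_k/t_k$ and $H_k=\big(w_k\|g_k\|^2+\|v_k\|^2/t_k+w_kZ_k/t_k^2\big)/\Delta$.
> - If $w_k\le t_k$ and $w_kH_k^\gamma<1$, set $t_{k+1}=t_k$ (*idle step*).
> - Otherwise set $t_{k+1}=\min\{t_k(u_{k+1}/u_k)^2,\ u_{k+1}\}$ (*active step*).
> - Compute $x_{k+1}$ by (3) with $\beta_k=(t_{k+1}-1)/t_k$.

**Lemma 3.5.** *Over any stage of Algorithm 2, $\sum_kr_k^{1/(1+\gamma)}$ is bounded by a constant depending only on $\gamma$. If $f$ is strongly convex, a stage has $O(\kappa^{1/(2-\gamma)})$ queries.*

**Proof.** See Appendix B.4. ∎

**Theorem 3.6.** *Let $\alpha\in(0,1]$ and $\theta>0$. A method with both local rate $r^\alpha$ and global exponent $\theta$ exists if and only if*
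$$\alpha>\frac23\qquad\text{and}\qquad\frac1\alpha+\frac1\theta\le3 .$$

**Proof.** For sufficiency, run Algorithm 2 with $\gamma=1/\alpha-1$, so that $1/(2-\gamma)\le\theta$. At most $2\Lambda_n$ stages have begun by query $n$. Lemma 3.5 gives $\sum_{k\le n}r_k^\alpha=O(\Lambda_n)$ and $n=O(\kappa^\theta\Lambda_n)$, which are the two required bounds.

For necessity, a local rate $r^\alpha$ with $\alpha\le2/3$ implies the local rate $r^{2/3}$, which Theorem 3.3 excludes. Now let $\alpha>2/3$ and apply Proposition 3.4 with $n=O(\kappa^\theta)$. By (2), $\sum_{k\le n'}r_k^\alpha=O(1)$. Hölder's inequality gives
$$\frac{\kappa^{1/3}}{27}\le n^{1-\frac1{3\alpha}}\Big(\sum_{k\le n'}r_k^\alpha\Big)^{\frac1{3\alpha}}=O\big(\kappa^{\theta(1-\frac1{3\alpha})}\big).$$
Letting $\kappa\to\infty$ yields $1/\theta\le3-1/\alpha$. ∎

In particular, $\theta=1/2$ forces $\alpha=1$.

## 4 Running Minimum of the Estimates

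We return to the sequence $\mu_k=\min_{i\le k}\hat\mu_i$ used by Barré and d'Aspremont [2019]. One small estimate now discounts all later ones, so a better exponent is possible.

**Theorem 4.1.** *There is a method satisfying (2) with $\mu_k/L$ in place of $r_k$ if and only if*
$$\int_0^1\Big(\frac{\phi(r)}r\Big)^2dr<\infty .$$
*The condition is already necessary on convex quadratics.*

**Proof.** See Appendix B.5. ∎

Every exponent above $1/2$ is thus attainable, while $\phi(r)=\sqrt r$ is not. In particular, whatever the constants $C,c>0$, no method satisfies $\Delta_n\le C\Delta_1A_n^{-c}$ on all smooth convex functions.

# Appendix

## A Useful Lemmas

**Lemma A.1.** *Let $L=1$ and $f^*=0$. For arbitrary points $x_i,x_k$,*
$$0\le f(y_k)\le F_k,\qquad \ell_k(y_i)\le F_i,\qquad \ell_k(x^*)\le0 .$$

**Proof.** The first claim is the descent lemma. The second is a rearrangement of
$$f(x_i)\ge f(x_k)+\langle g_k,x_i-x_k\rangle+\tfrac12\|g_i-g_k\|^2$$
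[Nesterov, 2018, Theorem 2.1.5]. The third is the case $x_i=x^*$. ∎

**Lemma A.2.** *Let $\gamma\in\{1/2,1\}$, $p=1+1/\gamma$ and $I=\int_0^1(\phi(r)/r)^pdr$.*

*(i) If $I<\infty$, there is $K$ such that $\sum_{i=1}^m\phi(s_i)\le K+\sum_{i=1}^mi^\gamma s_i$ for all $m$ and all $s_1,\dots,s_m\in(0,1]$.*

*(ii) Let $\eta\in(0,1]$. Suppose that $\sum_jN_j\phi(\eta4^{-j})\le K$ for all finite families of integers $N_j\ge3$, indexed by positive integers, with $\sum_j4^{-j}N_j^{1+\gamma}\le1$. Then $I<\infty$.*

**Proof.** The exponents $p$ and $1+\gamma$ are conjugate. Since $\phi$ is monotone, for any $b>1$ and $\eta\in(0,1]$ we have $I<\infty$ if and only if $\sum_jb^{j(p-1)}\phi(\eta b^{-j})^p<\infty$.

(i) For $j\ge0$, let $n_j$ count the indices with $2^{-j-1}<s_i\le2^{-j}$. They contribute at least $2^{-j-1}n_j^{1+\gamma}/(1+\gamma)$ to $\sum_ii^\gamma s_i$. By Young's inequality,
$$n_j\phi(2^{-j})\le2^{-j-1}\Big[\frac{n_j^{1+\gamma}}{1+\gamma}+\frac{(2^{j+1}\phi(2^{-j}))^p}p\Big].$$
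Sum over $j$. The second terms have a finite sum $K$.

(ii) Write $\varphi_j=\phi(\eta4^{-j})$. Taking $N_j=3$ on finite sets of indices $j\ge2$ shows that $\sum_j\varphi_j<\infty$. Let $z\ge0$ be finitely supported with $\sum_jz_j^{1+\gamma}\le1$. Take $N_j=\lfloor4^{j/(1+\gamma)}z_j\rfloor$ and discard the indices with $N_j<3$. Then
$$\sum_j4^{j/(1+\gamma)}\varphi_jz_j\le K+3\sum_j\varphi_j .$$
By duality, $(4^{j/(1+\gamma)}\varphi_j)_j$ belongs to $\ell^p$. Since $p/(1+\gamma)=p-1$, we get $I<\infty$. ∎

## B Proofs of Lemmas and Theorems

### B.1 Proof of Lemmas 2.1 and 2.2

Let $e_k=-\langle g_k,v_k\rangle$. Since $v_k+g_k=\beta_{k-1}v_{k-1}$,
$$2e_k=\|g_k\|^2+\|v_k\|^2-\beta_{k-1}^2\|v_{k-1}\|^2.\tag{5}$$
For $k\ge2$, the inequality $\ell_k(y_{k-1})\le F_{k-1}$ reads $e_k\le F_{k-1}-F_k$. With (5), this proves Lemma 2.1 for $k\ge2$. For $k=1$, we have $F_1+\frac12\|v_1\|^2=f(x_1)$.

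By induction, $m_k$ is a nonnegative combination of $\ell_1,\dots,\ell_k$ with total weight $t_k$ and gradient $-v_k$. Lemma A.1 gives $Z_k\ge0$ and $m_k(x^*)\le0$. For $k\ge2$,
$$\begin{aligned}Z_k&=\beta_{k-1}\big(t_{k-1}F_k-m_{k-1}(y_k)\big)\\&=\beta_{k-1}Z_{k-1}-(t_k-1)(F_{k-1}-F_k)+\langle v_k+g_k,v_k\rangle\\&\le\beta_{k-1}Z_{k-1}+\|v_k\|^2-t_ke_k .\end{aligned}$$
The resulting inequality also holds for $k=1$, where both sides vanish. Substituting (5),
$$t_k\|g_k\|^2+2Z_k-2\beta_{k-1}Z_{k-1}\le t_k\beta_{k-1}^2\|v_{k-1}\|^2-(t_k-2)\|v_k\|^2 .$$
Multiply by $\omega_k$ and sum over $k\le n$. Subtracting $2\omega_{n+1}\beta_nZ_n\ge0$ on the left and adding $\omega_{n+1}t_{n+1}\beta_n^2\|v_n\|^2\ge0$ on the right gives Lemma 2.2. ∎

### B.2 Proof of Lemma 2.3

Let $\rho_k=\Delta_k/\Delta_{k-1}$, so that $0\le\beta_k\le\rho_k\le1$. We first show by induction that $E_k\le2\Delta_k$. This holds for $k=0$. By Lemma 2.1,
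$$E_k\le F_k+\tfrac12\rho_k^2\|v_k\|^2\le(1-\rho_k^2)F_k+\rho_k^2E_{k-1}.$$
If $\rho_k=1$, the claim follows. Otherwise $F_k\le f(x_k)=\Delta_k$, and $E_k\le(1-\rho_k^2+2\rho_k)\Delta_k\le2\Delta_k$. In particular, $f(y_n)\le E_n\le2\Delta_n$.

Since $1-\rho_k\le\log(1/\rho_k)$, we also get
$$\sum_{k\le n}\frac{E_{k-1}-E_k}{\Delta_{k-1}}=\frac{E_0}{\Delta_0}-\frac{E_n}{\Delta_n}+\sum_{k\le n}(1-\rho_k)\frac{E_k}{\Delta_k}\le2\Lambda_n.\tag{6}$$

Apply Lemma 2.2 with $\omega_k=1/\Delta_{k-1}$, for which $\omega_{k+1}\beta_k\le\omega_k$. Write $t=t_k$, $z=1/(5t^2)$ and $b=1-1/t+z$. Then $\beta_k=\rho_kb$, $t_{k+1}\le t(1+z)$, and $b^2\le\min\{1,\ 1-2/t+2z+t^{-2}\}$. The coefficient of $\|v_k\|^2/\Delta_{k-1}$ in Lemma 2.2 is therefore
$$\frac{t_{k+1}\beta_k^2}{\rho_k}-t+2\le t(b^2+z)-t+2\le\frac8{5t}\le2(1-b)\le2(1-\beta_k^2).$$
Lemma 2.1 and (6) now give $\sum_{k\le n}t_k\|g_k\|^2/\Delta_{k-1}\le8\Lambda_n$. ∎

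### B.3 Proof of Lemma 3.1

In the variables $\zeta_i=G_i\pi_i$, the function $h$ is the conjugate of a $1$-strongly convex function. Hence it is convex and $1$-smooth, and $\nabla h(\xi)=\zeta$ at the maximizer. The optimality conditions give a number $\lambda$ with
$$G_i^2\pi_i=(G_i\xi_i+b_i-\lambda)_+,\qquad h(\xi)=\lambda+\tfrac12\|\zeta\|^2,\qquad\|\zeta\|\le1.\tag{7}$$

**(i)** The function $q$ is $\mu$-strongly convex and $(1+\mu)$-smooth. It increases with $\|x\|$, so $f^*=\min_\xi\,(h(\xi)+q(\xi))$.

At $\xi_i=-3/G_i$ we have $\|\xi\|=R$, $h\le-2$ and $q=1/2$. Hence $f^*\le-3/2$. Choosing $\pi_i=G_i^{-2}/\sigma$ gives
$$f_U(x)\ge-\frac{\|x\|}{\sqrt\sigma}-\frac1{2\sigma}+\frac\mu2\|x\|^2\ge-\frac92-\frac1{2\sigma}\ge-5 .$$
Clearly $f_U(0)\le b_1\le1$. If $\xi_N=0$, choosing $\pi_N=1$ gives $f_U(x)\ge-1/2$.

**(ii)** *Step 1: the gradient of $h$ is large.* Since $\xi_l=0$ and $\pi_l>0$, we have $\lambda=b_l-G_l^2\pi_l\in[-1,b_l)$. Thus $\zeta_i=(b_i-\lambda)/G_i$ for $i_0<i\le l$.

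Fix $j$ with $\nu=\nu_j\ge1$. Read backwards, the entries of $\zeta$ on $B_j\cap(i_0,l]$ are at least $0,\,2^{-j},\dots,(\nu-1)2^{-j}$. Since $\sum_i\zeta_i/G_i=1$, this gives $\nu(\nu-1)\le2\sqrt{N_j}$. Hence $\nu\le2N_j^{1/4}$, and $\nu<N_j$ because $N_j\ge3$. The interval $(i_0,l]$ contains no whole block, so it meets at most two blocks.

We claim that
$$\|\zeta\|^2\ge4^{-j}\nu^3/8.\tag{8}$$

- If $\nu\ge2$, this follows from $\sum_{s<\nu}s^2\ge\nu^3/8$.
- If $\nu=1$ and $l\notin B_j$, the index $i\in B_j\cap(i_0,l]$ has $\zeta_i\ge(b_i-b_{i+1})/G_i=2^{-j}$.
- If $\nu=1$ and $l\in B_j$, Cauchy–Schwarz gives $1\le\|\zeta\|^2\sum_{i\le l}G_i^{-2}\le\frac43\,4^j\|\zeta\|^2$.

*Step 2: comparison with the Polyak estimate.* Let $P=\|\nabla f_U(x)\|^2$ and write $\nabla q(x)=\tau x$ with $\tau\ge\mu$. By (7), $\langle\zeta,\xi\rangle\ge\sum_i\pi_i(\lambda-b_i)\ge-2$. Therefore
$$P\ge\|\zeta\|^2-4\tau+\tau^2\|x\|^2\ge\|\zeta\|^2-4\mu .$$
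The last inequality holds for $\|x\|\le R$ because then $\tau=\mu$. It holds for $\|x\|>R$ because $\tau^2R^2-4\tau\ge-4/R^2$.

Next, $s=(\|x\|-R)_+$ satisfies $s\le\|\nabla q(x)\|\le\sqrt P+1$. As $\mu\le1/36$, we get $q(x)\le1+s^2\le3+2P$. Together with $h(\xi)\le3/2$ and $f^*\ge-5$, this yields
$$\hat\mu(x)\ge\frac P{19+4P}\ge\frac{\min\{1,P\}}{23}.$$
Since also $\hat\mu(x)\ge\mu$, we obtain $\|\zeta\|^2\le\min\{1,P\}+4\mu\le27\hat\mu(x)$. By (8), $\hat\mu(x)/3\ge4^{-j}\nu^3/648\ge4^{-j}(\nu/9)^3$. ∎

### B.4 Proof of Lemma 3.5

Replacing $f$ by $f(\sqrt\Delta\,\cdot)/\Delta$, assume $\Delta=1$. All indices below belong to the stage, so $f(x_k)>1/2$ and $r_k\le\|g_k\|^2$.

*Step 1: $\sum_kH_k\le18$.* Let $z=1/(10u_k)$, so that $u_{k+1}=(1+z)u_k$. The update gives
$$1\le t_k\le u_k,\qquad t_k\le t_{k+1}\le(1+3z)t_k,\qquad \frac{w_k}{1+z}\le w_{k+1}\le(1+z)w_k .$$
In particular, $w_k\ge1$ and $0\le\beta_k\le1-1/t_k+3z\le1-0.7/t_k$. Lemma 2.1 gives $\sum_k\|v_k\|^2/t_k\le2E_0/0.7\le6$.

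Use Lemma 2.2 with $\omega_k=w_k/t_k=u_k/t_k^2$. After an idle step $\omega_{k+1}\le1.1$, and after an active step $\omega_{k+1}\le\max\{\omega_k,1\}$. So $\omega_k\le1.1$ always. The coefficient of $\|v_k\|^2$ is at most
$$w_k\big[(1+z)\beta_k^2-1+2/t_k\big]\le w_k(7z+t_k^{-2})=(0.7+\omega_k)/t_k\le2/t_k .$$
Moreover,
$$\omega_{k+1}\beta_k\le\omega_k(1+z)\Big(1-\frac1{t_{k+1}}\Big)\le\omega_k\Big(1+\frac{0.1}{t_k}-\frac1{1.3\,t_k}\Big)\le\omega_k\Big(1-\frac1{2t_k}\Big).$$
Hence $\sum_k(w_k\|g_k\|^2+w_kZ_k/t_k^2)\le12$, and $\sum_kH_k\le18$.

*Step 2: the local bound.* If $\gamma=0$, then $\sum_kr_k\le18$. Let $\gamma>0$. Comparing $r$ with $w^{-(1+\gamma)/\gamma}$ shows that $r^{1/(1+\gamma)}\le wr+w^{-1/\gamma}$. Since $w_kr_k\le H_k$, it suffices to bound $\sum_kw_k^{-1/\gamma}$.

At an active step, either $w_k^2>u_k$ or $w_kH_k^\gamma\ge1$. Thus $w_k^{-1/\gamma}\le u_k^{-1/(2\gamma)}+H_k$. As $\gamma<1/2$, the sum over active steps is bounded.

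For idle steps, use the positive sequence $\Phi_k=u_kw_k^{-1/\gamma}$, with $\Phi_1=1$. We have
$$\Phi_{k+1}\le(1+z)^{1+1/\gamma}\Phi_k\le\Phi_k+C_\gamma w_k^{-1/\gamma}\qquad\text{at an active step,}$$
$$\Phi_{k+1}=(1+z)^{1-1/\gamma}\Phi_k\le\frac{\Phi_k}{1+z}\le\Phi_k-\frac{w_k^{-1/\gamma}}{11}\qquad\text{at an idle step,}$$
where $C_\gamma$ depends only on $\gamma$. Telescoping bounds the sum over idle steps.

*Step 3: the length of a stage.* Strong convexity gives $\|y_k-x^*\|^2\le2\kappa F_k$. By Lemma 2.2,
$$t_kF_k-Z_k=m_k(y_k)\le\|v_k\|\,\|y_k-x^*\|\le\tfrac12t_kF_k+\kappa\|v_k\|^2/t_k .$$
Therefore
$$\frac12\le f(x_k)\le\frac{2Z_k}{t_k}+\frac{2\kappa\|v_k\|^2}{t_k^2}+\frac{\|g_k\|^2}2\le2\Big(t_k+\frac\kappa{t_k}\Big)H_k.\tag{9}$$

Let $T=\kappa^{1/(2-\gamma)}$ and $\tau=\kappa/T=T^{1-\gamma}$, so that $\tau\le\sqrt\kappa\le T$. We show by induction that
$$t_k\ge\frac\tau{10}\min\{1,u_k/T\}^2.\tag{10}$$
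This holds whenever $t_k=u_k$, in particular for $k=1$. It is then preserved by active steps, and by idle steps with $t_k>\tau$. At an idle step with $t_k\le\tau$, (9) gives $1/H_k\le8\kappa/t_k$. Hence
$$u_k=t_kw_k<t_k(8\kappa/t_k)^\gamma=8^\gamma T(t_k/\tau)^{1-\gamma}\le T\sqrt{8t_k/\tau}.$$
Since $u_{k+1}\le1.1u_k$, (10) holds at $k+1$.

For $k\ge10T$, (10) gives $\kappa/t_k\le10T\le k$. Also $t_k\le k$, so (9) gives $H_k\ge1/(8k)$. Since $\sum_kH_k\le18$, the stage has $O(T)$ queries. ∎

### B.5 Proof of Theorem 4.1

**Sufficiency.** We use Theorem 6.1 of Kim and Fessler [2021]: on a convex $1$-smooth function, $M$ steps of the fixed-step method OGM-G started at $z$ end at a point whose gradient satisfies
$$\|g\|^2\le\frac{4(f(z)-\inf f)}{(M+1)^2}.$$

Here $\inf f$ may be replaced by $F_{\min}$, the least $F_k$ among the $M+1$ points of the run. This follows from the interpolation argument of Taylor et al. [2017]. By Lemma A.1, the function $\max\{F_{\min},\max_k\ell_k\}$ has value $F_k$ and subgradient $g_k$ at $y_k$. Its Moreau envelope is convex and $1$-smooth, has minimum $F_{\min}$, and has the same values and gradients as $f$ at the $x_k$. So OGM-G generates the same points on it.

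A stage of our method starts from a point $z_0$ with gap $\Delta$. Its run number $i=0,1,\dots$ performs $2^i$ steps of OGM-G from $z_i$, queries all $2^i+1$ points, and takes as $z_{i+1}$ a point $y_k$ with $F_k=F_{\min}$. The first query with gap at most $\Delta/2$ starts a new stage.

For a completed run let $\delta_i=f(z_i)-F_{\min}$. Then $f(z_{i+1})\le f(z_i)-\delta_i$, so $\sum_i\delta_i\le\Delta$. The last query of run $i$ has estimate at most $4^{1-i}\delta_i/\Delta$, which bounds $\mu_k$ throughout run $i+1$. That run has at most $2^{i+2}$ queries, whose ranks in the stage are at most $2^{i+3}$. Numbering queries within the stage, we get
$$\sum_kk\,\mu_k\le3+\sum_i2^{2i+5}\,4^{1-i}\delta_i/\Delta\le131 .$$
By Lemma A.2(i) with $\gamma=1$, each stage contributes at most $K+131$ to $\sum_k\phi(\mu_k)$. At most $2\Lambda_n$ stages have begun by query $n$, which proves the bound.

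**Necessity.** We use a weighted version of the tridiagonal quadratic in [Nesterov, 2018]. Take integers $N_j\ge3$ with $\sum_j4^{-j}N_j^2\le1$, and blocks $B_j$ as in Section 3.1. Put $a_0=1$, $a_i=4^j/N_j$ for $i\in B_j$, and $a_{N+1}=0$. Then $\sum_{i=0}^N1/a_i\le2$. For $\xi\in\mathbb R^{N+1}$, let
$$h(\xi)=\frac12\sum_{i=0}^Na_i(z_i-z_{i+1})^2,\qquad z_0=1,\qquad z_i=\frac{\xi_i}{\sqrt{a_{i-1}+a_i}} .$$
This convex quadratic has $h^*=0$ and $h(0)=1/2$. It is $2$-smooth, by the inequality $(s-s')^2\le2s^2+2s'^2$. With $I_i=a_i(z_i-z_{i+1})$ and $I_{N+1}=0$,
$$2h=\sum_{i=0}^NI_i^2/a_i,\qquad \partial_ih=(I_i-I_{i-1})/\sqrt{a_{i-1}+a_i}.$$

If $\xi_i=0$ for all $i\ge k$, then $I_i=0$ for $i\ge k$, and $\nabla h(\xi)$ is supported on $\{1,\dots,k\}$. The resisting oracle of Proposition 3.2, with $q=0$, therefore gives a function $h(U^Tx)$ on which the $k$-th query has $\xi_i=0$ for all $i\ge k$, for each $k\le N$.

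At that query, $1=\sum_{i<k}I_i/a_i\le\sqrt{4h}$. Hence $\Delta_N\ge\Delta_1/2$. If $k\in B_j$, telescoping from $I_k=0$ and Cauchy–Schwarz give, for every $i$,
$$I_i^2\le\|\nabla h\|^2\sum_{l=1}^k(a_{l-1}+a_l)\le\tfrac83\,4^j\|\nabla h\|^2 .$$
Thus $2h\le\frac{16}3\,4^j\|\nabla h\|^2$, and $\hat\mu_k/L\ge4^{-j}/11$ with $L=2$. This lower bound is nonincreasing in $k$, so it also holds for $\mu_k/L$.

The assumed guarantee now gives $\sum_jN_j\,\phi(4^{-j}/11)\le\log(2C)/c$ for every such family. Lemma A.2(ii) with $\gamma=1$ concludes. ∎
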